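# Rank selection via Tikhonov regularization in tensor triple decomposition for hyperspectral super-resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The triple decomposition model for fusing a hyperspectral image (HSI) with a multispectral image (MSI) requires a rank that is not known in practice. It also contains a Tikhonov term, added to make the problem well posed. In this paper, we ask whether this term finds the true rank $r$ when the rank is overestimated. For images whose factors are Gaussian up to small unresolved details, we locate the threshold within constant factors. If the HSI has $n_1\times n_2$ pixels and the MSI has $m_3$ bands, the threshold is
$$r_*=\min\{n_1,\ n_2,\ m_3,\ (n_1n_2)^{1/3},\ (n_1m_3)^{1/3},\ (n_2m_3)^{1/3}\}.$$
Below it, with high probability, every exact fit of least penalty consists of the true factors, up to changes of basis and padding by zeros. This holds however large the chosen rank is. Above it, the true factors are no longer optimal once the chosen rank is large, because a tensor train is cheaper.

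## 1. Introduction

A hyperspectral sensor records many bands on a coarse grid, and a multispectral sensor records few bands on a fine grid. Fusion seeks a super-resolution image (SRI) with both resolutions. The two observations do not determine the SRI, so a low rank tensor model is usually imposed.

Cui and Chang [3] proposed a model based on the triple decomposition of Qi et al. [14], which is the tensor ring decomposition of order three. They penalized the squared Frobenius norms of the factors and proved that an L-BFGS iteration converges to a stationary point. They noted that the triple rank is unknown and has to be set by hand. He et al. [9] likewise left the automatic choice of rank open for their tensor ring model. It is therefore natural to ask whether one can simply choose a large rank and let the Tikhonov term remove the excess.

Earlier work related to this question falls into three classes. The first concerns recoverability in image fusion. Guarantees are known for the canonical polyadic (CP) model [10], the Tucker model [13] and block term models [5, 6]. They rely on a prescribed rank.

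The second class concerns the uniqueness of tensor rings. The fundamental theorem of Molnár et al. [11], on which Gao et al. [8] built their quotient geometry, identifies the factors up to changes of basis. It requires every dimension to be at least $r^2$ and does not cover overparameterized decompositions. Acuaviva et al. [1] minimized the norm over changes of basis, with the rank held fixed.

The third class concerns penalties on factors. For matrices, the Tikhonov term induces the nuclear norm, and a factorization of least norm has minimal rank [15]. For the CP model it induces an $\ell_{2/3}$ penalty, as shown by Bazerque et al. [2]. Furman et al. [7] studied minimum norm points of tree networks. These descriptions do not cover a network with a cycle. For the triangle, Derksen [4] computed the nuclear norm of the matrix multiplication tensor by pairing the tensor with itself. Mori and Yoshida [12] studied the largest product overlap of three random tensors joined in a triangle. Norm estimates of this kind bound the least penalty, but do not identify its minimizers.

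In this paper, we identify the minimizers. For $r\le c\,r_*$, the Tikhonov term selects exactly the true factors among decompositions of all ranks (Theorem 5.4). For $r\ge Kr_*$, it does not (Theorem 6.1). No logarithmic factor is lost, and the dimensions are arbitrary.

To our knowledge the result is new even for a fully observed $n\times n\times n$ tensor. There $r_*=n^{2/3}$, which is beyond the range $r\le\sqrt n$ of the fundamental theorem. The exponent has a simple origin. The product of the norms of the true factors is about $r^{3/2}$ times the norm of the tensor, while cutting the ring gives a decomposition for which this ratio is at most $n$. The main work is to show that, below the threshold, nothing improves on the true factors.

Section 2 fixes notation and Section 3 describes the model. Section 4 collects estimates for Gaussian factors. Sections 5 and 6 treat the two sides of the threshold, and Section 7 concludes. The probabilistic lemma is proved in Appendix A.

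## 2. Preliminary

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_*$ for the nuclear norm of a matrix. The spectral norm $\|\cdot\|_\sigma$ of a matrix or tensor is its largest inner product with an outer product of unit vectors.

A *factor of size $R$* is a tensor $\mathcal U$, regarded as a list of $R\times R$ slices $U_i$. Its fibers are $\mathbf u_{pq}=((U_i)_{pq})_i$. The factor with slices $XU_iY$ is denoted by $X\mathcal UY$. We also set
$$\mathcal U(\mathbf v)=\sum_i v_iU_i,\qquad \mathcal U[M]=(\langle U_i,M\rangle)_i .$$
For a triple $\mathbf x=(\mathcal U,\mathcal V,\mathcal W)$, let $\|\mathbf x\|^2=\|\mathcal U\|^2+\|\mathcal V\|^2+\|\mathcal W\|^2$. The triple product is
$$\Phi(\mathbf x)=[\![\mathcal U,\mathcal V,\mathcal W]\!]=\big(\operatorname{tr}(U_iV_jW_k)\big)_{ijk}=\sum_{p,q,t}\mathbf u_{pq}\otimes\mathbf v_{qt}\otimes\mathbf w_{tp}.$$
The triple rank of a tensor is the least size of such a representation. Smaller or rectangular slices are padded with zeros when necessary.

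Two inequalities are used throughout:
$$|\langle\mathcal T,[\![\mathcal U,\mathcal V,\mathcal W]\!]\rangle|\le\|\mathcal T\|_\sigma\|\mathcal U\|\|\mathcal V\|\|\mathcal W\|,\tag{2.1}$$
$$\|[\![\mathcal U,\mathcal V,\mathcal W]\!]\|\le\|\mathcal U\|\|\mathcal V\|\|\mathcal W\|_\sigma .\tag{2.2}$$
The first follows from the fiber expansion and the Cauchy–Schwarz inequality. The second follows from $\|\mathcal W[M]\|\le\|\mathcal W\|_\sigma\|M\|_*$ and $\|U_iV_j\|_*\le\|U_i\|\|V_j\|$.

For invertible matrices $T_1,T_2,T_3$, the *gauge transformation*
$$(\mathcal U,\mathcal V,\mathcal W)\mapsto(T_1^{-1}\mathcal UT_2,\ T_2^{-1}\mathcal VT_3,\ T_3^{-1}\mathcal WT_1)$$
preserves $\Phi$. We say that $T_b$ acts on *bond* $b$. If all $T_b$ are orthogonal, the transformation also preserves the norm and is called a *rotation*.

The triple product is symmetric under cyclic shifts. It is also symmetric under *reversal*, which exchanges the first two factors and transposes all slices. We state estimates for one position and use their symmetric versions freely.

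## 3. The fusion model with an overestimated rank

### 3.1. The least penalty problem

Let $P_1\in\mathbb R^{n_1\times m_1}$, $P_2\in\mathbb R^{n_2\times m_2}$ and $P_3\in\mathbb R^{m_3\times n_3}$ be arbitrary matrices of full row rank. An SRI $\mathcal Z^\natural\in\mathbb R^{m_1\times m_2\times n_3}$ produces the HSI and MSI
$$\mathcal Y_h=\mathcal Z^\natural\times_1P_1\times_2P_2,\qquad \mathcal Y_m=\mathcal Z^\natural\times_3P_3.$$
The model of [3], run with rank $R$, minimizes
$$f(\mathbf x)=\|\mathcal Y_h-\Phi(\mathbf x)\times_1P_1\times_2P_2\|^2+\|\mathcal Y_m-\Phi(\mathbf x)\times_3P_3\|^2+\mu\|\mathbf x\|^2\tag{3.1}$$
over triples of size $R$. Its limit as $\mu\to0$ is
$$\min\|\mathbf x\|^2\quad\text{subject to}\quad\Phi(\mathbf x)\times_1P_1\times_2P_2=\mathcal Y_h,\quad\Phi(\mathbf x)\times_3P_3=\mathcal Y_m.\tag{3.2}$$

Suppose that $\mathcal Z^\natural=\Phi(\mathbf x^\natural)$, where $\mathbf x^\natural$ has size $r\le R$. Then (3.2) has a solution. A *copy* of $\mathbf x^\natural$ is a triple obtained by a gauge transformation of size $r$, followed by padding to size $R$ and a rotation. Our question is whether the solutions of (3.2) are copies of $\mathbf x^\natural$.

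### 3.2. The random image

Put $(d_1,d_2,d_3)=(n_1,n_2,m_3)$, and let $\Pi_s$ be the orthogonal projector onto the row space of $P_s$. Every triple splits uniquely as
$$\mathbf x^\natural=\mathbf a+\boldsymbol\xi,\qquad \mathbf a=(\mathcal A,\mathcal B,\mathcal C),$$
where the fibers of $\mathbf a$ lie in the row spaces of the $P_s$ and those of $\boldsymbol\xi$ lie in their kernels. We call $\boldsymbol\xi$ the *detail*. It carries the information that one of the sensors misses. A fully observed tensor corresponds to $P_s=I$ and $\boldsymbol\xi=0$.

We assume that the fibers of $\mathcal A,\mathcal B,\mathcal C$ are independent, with laws $N(0,\Pi_s/d_s)$ for $s=1,2,3$ respectively. Each of these factors has norm about $r$. The detail may depend on $\mathbf a$ and is subject only to a bound on its norm.

Some such bound is necessary even for $r=1$. Take $m_2=1$, $P_2=1$ and $P_1=P_3=(1,0)$. The images $\left(\begin{smallmatrix}1&2\\2&4\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ give the same data. By (2.2), every decomposition of the first has norm product at least $5$. The singular value decomposition of the second gives norm product $4$.

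Let $\mathcal Z_0=\Phi(\mathbf a)$ and $\Pi=\Pi_1\otimes\Pi_2\otimes\Pi_3$. For $\mathbf h=(\mathcal U,\mathcal V,\mathcal W)$ we expand
$$\Phi(\mathbf a+\mathbf h)=\mathcal Z_0+J\mathbf h+\mathcal Q(\mathbf h)+\Phi(\mathbf h),$$
where
$$J\mathbf h=[\![\mathcal U,\mathcal B,\mathcal C]\!]+[\![\mathcal A,\mathcal V,\mathcal C]\!]+[\![\mathcal A,\mathcal B,\mathcal W]\!],$$
$$\mathcal Q(\mathbf h)=[\![\mathcal U,\mathcal V,\mathcal C]\!]+[\![\mathcal A,\mathcal V,\mathcal W]\!]+[\![\mathcal U,\mathcal B,\mathcal W]\!].$$
The MSI of a tensor determines its inner products with the first two terms of $J\mathbf h$. The HSI determines the inner product with the third. Hence every feasible point of (3.2) satisfies
$$\Pi\Phi(\mathbf x)=\mathcal Z_0,\qquad J^*\Phi(\mathbf x)=J^*\mathcal Z^\natural.\tag{3.3}$$

## 4. Estimates for the Gaussian factors

Fix a failure probability $\eta\in(0,1)$. Define
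$$\delta_s=\sqrt{r/d_s},\qquad\kappa_s=1+\sqrt r\,\delta_s,\qquad\theta_0=\max_{s\ne t}\Big\{\delta_s,\ \sqrt{r^3/(d_sd_t)}\Big\}.$$
In Sections 4 and 5, $\theta$ is a number with $\theta_0\le\theta\le1$. Thus $\delta_s\kappa_t\le2\theta$ for $s\ne t$.

Constants in $O(\cdot)$ depend only on $\eta$. The symbol $o(1)$ denotes a quantity that tends to zero **as $\theta\to0$, uniformly in $r$, $R$ and all dimensions**.

Let $\mathscr K$ be the convex hull of the rank one $r\times r$ matrices of norm one and the matrices $(\mathcal B(\mathbf v)\mathcal C(\mathbf w))^\top$ with $\|\mathbf v\|,\|\mathbf w\|\le1$. Let $\|\cdot\|_{\mathscr K}$ be the norm with unit ball $\mathscr K$. Finally, put $\boldsymbol\iota=\operatorname{vec}(I_r)$ and $N_C=\sum_kC_k\otimes C_k-\boldsymbol\iota\boldsymbol\iota^\top$.

**Lemma 4.1.** *With probability at least $1-\eta$, the following statements and their symmetric versions hold.*

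*(a) For every $M\in\mathbb R^{r\times r}$,*
$$\big|\|\mathcal A[M]\|-\|M\|\big|=O(\delta_1)\|M\|_*,\qquad\|\mathcal A[M]\|\le\|M\|+O(\theta)\|M\|_{\mathscr K}.$$

*(b) $\kappa_1\kappa_2\|N_C\|_\sigma=O(\theta r)$.*

*(c) $\|[\![\mathcal U,\mathcal B,\mathcal C]\!]\|^2=(1+O(\theta))\,r\|\mathcal U\|^2$ for every $\mathcal U$ of size $r$.*

*(d) $\|J^*\mathcal Z_0-r\mathbf a\|=O(\theta r^{3/2})$.*

*(e) Suppose $d_1\ge d_2$. For every $G\in\mathbb R^{r\times r}$ with $\|G\|_\sigma\le1$, there is a factor $\mathcal D$ of size $r$, with fibers in the row space of $P_1$, such that for all $M$*
$$\|\mathcal D\|=O(\theta\sqrt r),\quad\|\mathcal D\|_\sigma=O(\theta),\quad\|(\mathcal AG-\mathcal D)[M]\|=O(\|M\|+\theta\|M\|_{\mathscr K}).$$

*Proof.* See Appendix A. ∎

The rest of Sections 4 and 5 is deterministic and takes place on this event. From (a) and (c),
$$\|\mathcal A\|_\sigma\le1+O(\theta),\qquad\|\mathcal A(\mathbf u)\|=O(\kappa_1)\|\mathbf u\|,\qquad\|J\mathbf h\|=O(\sqrt r)\|\mathbf h\|.\tag{4.1}$$
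For matrices $X,X',Y,Y'$ with $r$ rows, we also have
$$\langle X^\top\mathcal AY,X'^\top\mathcal AY'\rangle=\langle X,X'\rangle\langle Y,Y'\rangle+O(\delta_1)\|X\|\|X'\|\|Y\|\|Y'\|.\tag{4.2}$$
For single columns this is the polarization of (a). The general case follows by summing over columns.

The next lemma shows that a triple which correlates well with $\mathcal Z_0$ must resemble $\mathbf a$.

**Lemma 4.2.** *For factors of any size,*
$$\langle\mathcal Z_0,[\![\mathcal U,\mathcal V,\mathcal W]\!]\rangle\le\|\mathcal U\|\|\mathcal V\|\big(\nu(\mathcal W)+O(\theta)\|\mathcal W\|\big),$$
*where $\nu(\mathcal W)=\max\{\langle\mathcal W,X^\top\mathcal CY\rangle:\|X\|=\|Y\|=1\}$. Moreover, $\|\mathcal Z_0\|_\sigma\le1+O(\theta)$ and $\|J\mathbf h\|_\sigma=O(\|\mathbf h\|)$.*

*Proof.* The left side equals $\sum_{p,q}\langle\mathbf u_{pq},\mathcal A[M_{pq}]\rangle$, where $M_{pq}^\top=\sum_t\mathcal B(\mathbf v_{qt})\mathcal C(\mathbf w_{tp})$. Put $\omega_{pq}=\sum_t\|\mathbf v_{qt}\|\|\mathbf w_{tp}\|$. Then $\|M_{pq}\|_{\mathscr K}\le\omega_{pq}$ and $\sum\omega_{pq}^2\le\|\mathcal V\|^2\|\mathcal W\|^2$. By (a), it suffices to prove
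$$\Big(\sum_{p,q}\|M_{pq}\|^2\Big)^{1/2}\le\|\mathcal V\|\big(\nu(\mathcal W)+O(\theta)\|\mathcal W\|\big).\tag{4.3}$$

Part (a) gives $\langle\mathcal B(\mathbf v),M\rangle\le\|\mathbf v\|(\|M\|+O(\delta_2)\|M\|_*)$. By duality, we can write $\mathcal B(\mathbf v_{qt})=B'_{qt}+B''_{qt}$ with
$$\|B'_{qt}\|\le\|\mathbf v_{qt}\|,\qquad\|B''_{qt}\|_\sigma=O(\delta_2)\|\mathbf v_{qt}\|.$$
The terms $B''_{qt}$ contribute $O(\delta_2\kappa_3)\omega_{pq}=O(\theta)\omega_{pq}$ to $\|M_{pq}\|$. The other terms form the product of the block matrices $[B'_{qt}]$ and $[\mathcal C(\mathbf w_{tp})]=\sum_kW_k\otimes C_k$. The first has Frobenius norm at most $\|\mathcal V\|$, and the second has spectral norm $\nu(\mathcal W)$. This proves (4.3).

Now take factors of size one and use $\nu(\mathcal W)\le\|\mathcal C\|_\sigma\|\mathcal W\|$. The first assertion gives the bound on $\|\mathcal Z_0\|_\sigma$. Inequality (4.3) gives $\|\mathcal B(\mathbf v)\mathcal C(\mathbf w)\|=O(\|\mathbf v\|\|\mathbf w\|)$, and hence the bound on $\|J\mathbf h\|_\sigma$. ∎

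To examine bond 2, we test against $\mathcal Z_G=[\![\mathcal AG,\mathcal B,\mathcal C]\!]$. The matrix $G$ will depend on the minimizer, so we need bounds that are uniform in $G$. We obtain them after a small correction of $\mathcal Z_G$.

**Lemma 4.3.** *For every $G$ with $\|G\|_\sigma\le2$, there is a tensor $\mathcal T_G=\Pi\mathcal T_G$ with $\|\mathcal T_G\|_\sigma=O(1)$ and $\|\mathcal T_G-\mathcal Z_G\|=O(\theta r)$, such that for all $F_1,F_2,F_3\in\mathbb R^{r\times r}$*
$$\langle\mathcal T_G,[\![F_1\mathcal A,F_2\mathcal B,F_3\mathcal C]\!]\rangle=\operatorname{tr}F_1\,\langle G,F_2\rangle\operatorname{tr}F_3+O(\theta)\prod_b\|F_b\|_*.\tag{4.4}$$

*Proof.* By scaling and reversal, assume $\|G\|_\sigma\le1$ and $d_1\ge d_2$. Take $\mathcal D$ from (e) and set $\mathcal T_G=[\![\mathcal AG-\mathcal D,\mathcal B,\mathcal C]\!]$. Since $\mathscr K$ has Frobenius radius $O(1)$ by the preceding proof, (e) gives $\|\mathcal T_G\|_\sigma=O(1)$. Part (c) gives $\|\mathcal T_G-\mathcal Z_G\|=O(\theta r)$.

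By singular value decomposition, it suffices to prove (4.4) for $F_1=\mathbf u'\mathbf u^\top$, $F_2=\mathbf v\mathbf v'^\top$ and $F_3=\mathbf w\mathbf w'^\top$, with unit vectors. Put $\mathbf b=\mathcal B[\mathbf v'\mathbf w^\top]$ and $\mathbf c=\mathcal C[\mathbf w'\mathbf u'^\top]$. The left side of (4.4) is
$$\langle\mathcal A[\mathbf u\mathbf v^\top],(\mathcal AG-\mathcal D)[M]\rangle,\qquad M=(\mathcal B(\mathbf b)\mathcal C(\mathbf c))^\top.$$
By (4.2), $\|\mathcal B(\mathbf b)-\mathbf v'\mathbf w^\top\|_\sigma=O(\delta_2)$ and $\|\mathcal C(\mathbf c)-\mathbf w'\mathbf u'^\top\|_\sigma=O(\delta_3)$. Therefore
$$M=\langle\mathbf w,\mathbf w'\rangle\mathbf u'\mathbf v'^\top+M',\qquad\|M'\|=O(\delta_2\kappa_3+\delta_3)=O(\theta),\qquad\|M'\|_{\mathscr K}=O(1).$$
By (e), both $(\mathcal AG-\mathcal D)[M']$ and $\mathcal D[\mathbf u'\mathbf v'^\top]$ have norm $O(\theta)$. By (4.2), the remaining term is $\langle\mathbf u,\mathbf u'\rangle(\mathbf v^\top G\mathbf v')\langle\mathbf w,\mathbf w'\rangle+O(\theta)$. ∎

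For $\mathbf h=(\mathcal U,\mathcal V,\mathcal W)$ of size $R$, define
$$L_2(\mathbf h)=\sum_iA_i^\top U_i,\qquad L_2'(\mathbf h)=\sum_jB_jV_j^\top,$$
and define $L_b,L_b'$ on the other bonds cyclically. The last $R-r$ rows of these matrices vanish. Since $\langle L_2,Y\rangle=\langle\mathcal AY,\mathcal U\rangle$, (4.2) shows that their norms are $O(\sqrt r\|\mathbf h\|)$. They govern the second order terms.

**Lemma 4.4.** *If $\|G\|_\sigma\le2$, then*
$$\langle\mathcal Z_0,\mathcal Q(\mathbf h)\rangle=\sum_b\langle L_b,L_b'\rangle+O(\theta r)\|\mathbf h\|^2,\tag{4.5}$$
$$\langle\mathcal Z_G,\mathcal Q(\mathbf h)\rangle=\langle G,L_2L_2'^\top\rangle+O(\theta r+\sqrt r\|G\|)\|\mathbf h\|^2.\tag{4.6}$$
*If $\mathbf h$ has size $r$, then*
$$\|J\mathbf h\|^2=(1+O(\theta))\,r\|\mathbf h\|^2+2\sum_b\langle L_b,L_b'^\top\rangle.\tag{4.7}$$

*Proof.* Let $\mathcal U',\mathcal V'$ have size $r$. Only the first $r$ rows of $U_i$ and the first $r$ columns of $V_j$ affect $[\![\mathcal U,\mathcal V,\mathcal C]\!]$. After deleting the others, we have
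$$\langle[\![\mathcal U',\mathcal V',\mathcal C]\!],[\![\mathcal U,\mathcal V,\mathcal C]\!]\rangle=\sum_{i,j}\langle U_i'V_j',U_iV_j\rangle+\operatorname{tr}\Big[\Big(\sum_iU_i'\otimes U_i\Big)\Big(\sum_jV_j'\otimes V_j\Big)N_C\Big].$$
By (4.1), $\|\sum_iA_i\otimes U_i\|=O(\kappa_1)\|\mathcal U\|$. This bound persists if $A_i$ is multiplied by $G$ or the Kronecker factors are exchanged. In each application below, (b) therefore bounds the trace term by $O(\theta r)\|\mathbf h\|^2$.

The main terms of the three summands of $\langle\mathcal Z_G,\mathcal Q(\mathbf h)\rangle$ are
$$\langle G,L_2L_2'^\top\rangle,\qquad\langle G\mathcal BL_3',\mathcal V\rangle,\qquad\langle L_1^\top\mathcal AG,\mathcal U\rangle.$$
For $G=I_r$ they give (4.5). In general the last two are $O(\sqrt r\|G\|\|\mathbf h\|^2)$ by (4.2), which gives (4.6).

Finally, the main term of $\langle[\![\mathcal U,\mathcal B,\mathcal C]\!],[\![\mathcal A,\mathcal V,\mathcal C]\!]\rangle$ is $\langle L_2,L_2'^\top\rangle$. Together with (c), this proves (4.7). ∎

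## 5. Recovery analysis

In this section $\theta$ is sufficiently small, $\|\boldsymbol\xi\|\le\theta\sqrt r$, and $\mathbf x$ solves (3.2). Comparison with $\mathbf x^\natural$ gives
$$\|\mathbf x\|^2\le\|\mathbf a\|^2+\theta^2r.\tag{5.1}$$
We rotate $\mathbf x$ so that its distance to $\mathbf a$ is minimal, and put $\mathbf h=\mathbf x-\mathbf a$.

We first show that $\|\mathbf h\|=o(r)$, then that $\|\mathbf h\|=o(\sqrt r)$, and finally that $\mathbf x$ is exactly a copy of $\mathbf x^\natural$. As in [4], the tensor $\mathcal Z_0$ serves as its own dual certificate. Here it is only an approximate one.

**Lemma 5.1.** $\|\mathbf h\|=o(r)$.

*Proof.* Write $\mathbf x=(\mathcal U,\mathcal V,\mathcal W)$. Its factors have equal norms, since otherwise rescaling would reduce $\|\mathbf x\|$. By (4.2) and (5.1), these norms are at most $(1+o(1))r$. By (3.3) and (c),
$$\langle\mathcal Z_0,\Phi(\mathbf x)\rangle=\|\mathcal Z_0\|^2=(1+o(1))r^3.$$
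Lemma 4.2 now yields $\nu(\mathcal W)\ge(1-o(1))r$. Thus there are $X,Y\in\mathbb R^{r\times R}$ of norm $\sqrt r$ with $\langle\mathcal W,X^\top\mathcal CY\rangle\ge(1-o(1))r^2$. Since $\|X^\top\mathcal CY\|=(1+o(1))r$, we get $\|\mathcal W-X^\top\mathcal CY\|=o(r)$. By symmetry, $\|\mathbf x-\mathbf x'\|=o(r)$ for a triple
$$\mathbf x'=(X_1^\top\mathcal AY_2,\ X_2^\top\mathcal BY_3,\ X_3^\top\mathcal CY_1),\qquad\|X_b\|=\|Y_b\|=\sqrt r.$$

Put $F_b=Y_bX_b^\top$. Then $\|F_b\|_*\le r$ and $\Phi(\mathbf x')=[\![F_1\mathcal A,F_2\mathcal B,F_3\mathcal C]\!]$. By (2.1) and (3.3),
$$\langle\mathcal T_G,\Phi(\mathbf x')\rangle=\langle\mathcal T_G,\Phi(\mathbf x)\rangle+o(r^3)=\langle\mathcal T_G,\mathcal Z_0\rangle+o(r^3).$$
Apply (4.4) to both ends and maximize over $\|G\|_\sigma\le1$. This gives
$$\|(\operatorname{tr}F_1\operatorname{tr}F_3)F_2-r^2I_r\|_*=o(r^3),\tag{5.2}$$
and the same holds cyclically.

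Taking traces shows that $\prod_b\operatorname{tr}F_b=(1+o(1))r^3$, while $|\operatorname{tr}F_b|\le r$. Changing the signs of $X_1$ and $Y_2$ preserves $\mathbf x'$ and changes the signs of $F_1$ and $F_2$. The same is possible for the other pairs. We may therefore assume $\operatorname{tr}F_b=(1-o(1))r$ for all $b$.

It follows that $\|X_b-Y_b\|=o(\sqrt r)$. Then (5.2) gives $\|X_bX_b^\top-I_r\|_*=o(r)$. Since $(s-1)^2\le|s^2-1|$ for $s\ge0$, both $X_b$ and $Y_b$ lie within $o(\sqrt r)$ of a matrix $Q_b$ with orthonormal rows. By (4.2), $\mathbf x'$ lies within $o(r)$ of $(Q_1^\top\mathcal AQ_2,Q_2^\top\mathcal BQ_3,Q_3^\top\mathcal CQ_1)$, which is a rotation of the padded triple $\mathbf a$. ∎

The choice of rotation has a useful consequence. The function $Q\mapsto\operatorname{tr}((L_b(\mathbf x)+L_b'(\mathbf x))Q)$ on orthogonal matrices is maximal at $Q=I$. Hence $L_b(\mathbf x)+L_b'(\mathbf x)$ is symmetric and positive semidefinite. By (4.2), the symmetric matrix $L_b(\mathbf a)+L_b'(\mathbf a)$ differs from $2rI_r$ by $O(\theta r)$ in spectral norm. Therefore
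$$S_b:=\frac{L_b(\mathbf h)+L_b'(\mathbf h)}{2r}\tag{5.3}$$
is symmetric, is supported on the leading $r\times r$ block, and has all eigenvalues at least $-1-O(\theta)$.

Lemma 5.1 still allows a few directions of a bond to be entirely wrong. The next lemma excludes this.

**Lemma 5.2.** $\|\mathbf h\|^2<\theta r$.

*Proof.* Put $H=\|\mathbf h\|^2$ and suppose that $H\ge\theta r$. We write $L_b,L_b'$ for $L_b(\mathbf h),L_b'(\mathbf h)$. By (3.3),
$$\Pi\big(J\mathbf h+\mathcal Q(\mathbf h)+\Phi(\mathbf h)\big)=0.\tag{5.4}$$

*Step 1: testing with $\mathcal Z_0$.* Part (d) gives $\langle\mathcal Z_0,J\mathbf h\rangle=r\langle\mathbf a,\mathbf h\rangle+o(rH)$. By (2.1) and Lemma 5.1, $\langle\mathcal Z_0,\Phi(\mathbf h)\rangle=O(H^{3/2})=o(rH)$. Thus (4.5) and (5.4) give
$$r\langle\mathbf a,\mathbf h\rangle=-\sum_b\langle L_b,L_b'\rangle+o(rH).\tag{5.5}$$
In particular, $\langle\mathbf a,\mathbf h\rangle=O(H)$.

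Let $\Lambda=2r\sum_b\|S_b\|^2$, so that $\Lambda=O(H)$. From (5.1), $2\langle\mathbf a,\mathbf h\rangle+H\le\theta H$. Also $\langle L_b,L_b'\rangle\le\frac14\|L_b+L_b'\|^2=r^2\|S_b\|^2$. Hence (5.5) implies
$$H\le\Lambda+o(H).\tag{5.6}$$

*Step 2: the form of $\mathbf h$.* Put $t_b=\operatorname{tr}S_b$ and
$$\mathbf k=(S_1\mathcal A+\mathcal AS_2,\ S_2\mathcal B+\mathcal BS_3,\ S_3\mathcal C+\mathcal CS_1).$$
Then $\langle\mathbf h,\mathbf k\rangle=\Lambda$. By (4.2),
$$\|\mathbf k\|^2=\Lambda+\Big(\sum_bt_b\Big)^2-\sum_bt_b^2+o(H).$$
Here $\sum_bt_b=\langle\mathbf a,\mathbf h\rangle/r=O(H/r)=o(\sqrt H)$. Consequently
$$\|\mathbf h-\mathbf k\|^2+\sum_bt_b^2=H-\Lambda+o(H)\le o(H).\tag{5.7}$$
By (4.2), $L_2(\mathbf k)$ differs from $rS_2+t_1I_r$ by $O(\theta\sqrt{rH})$ in Frobenius norm. A similar formula holds for $L_2'(\mathbf k)$. With (5.7), we obtain
$$L_2(\mathbf k),\ L_2,\ L_2'=rS_2+o(\sqrt{rH}).\tag{5.8}$$

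*Step 3: testing with $\mathcal Z_G$.* Choose
$$G=S_2(2I_r+S_2)^{-1}.$$
The eigenvalue bound after (5.3) gives $\|G\|_\sigma\le2$ and $\|G\|\le2\|S_2\|=O(\sqrt{H/r})$. Hence $\|\mathcal Z_G\|=O(\sqrt{rH})$ and $\operatorname{tr}G=O(\sqrt H)$. We pair $\mathcal Z_G$ with the three terms of (5.4).

For the linear term, (4.1) and (5.7) allow us to replace $\mathbf h$ by $\mathbf k$ at a cost of $o(rH)$. Moreover,
$$J\mathbf k=2[\![S_1\mathcal A+\mathcal AS_2,\mathcal B,\mathcal C]\!]+2[\![\mathcal A,\mathcal BS_3,\mathcal C]\!].$$
Since also $\mathcal Z_G=[\![\mathcal A,G\mathcal B,\mathcal C]\!]$, the polarization of (c) applies to both summands. Using (4.2), (5.7) and (5.8), we get
$$\langle\mathcal Z_G,J\mathbf h\rangle=2r\langle G,L_2(\mathbf k)\rangle+2rt_3\operatorname{tr}G+o(rH)=2r^2\langle G,S_2\rangle+o(rH).$$

For the quadratic term, we have $\sqrt r\|G\|=O(\sqrt H)=o(r)$. Thus (4.6) and (5.8) give
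$$\langle\mathcal Z_G,\mathcal Q(\mathbf h)\rangle=r^2\langle G,S_2^2\rangle+o(rH).$$

For the cubic term, (5.4), (4.1) and (2.2) give $\|\Pi\Phi(\mathbf h)\|=O(\sqrt{rH}+H)=O(H/\sqrt\theta)$. Write $\mathcal Z_G=\mathcal T_G+(\mathcal Z_G-\mathcal T_G)$. By Lemma 4.3 and (2.1),
$$|\langle\mathcal Z_G,\Phi(\mathbf h)\rangle|\le O(H^{3/2})+O(\theta r)\|\Pi\Phi(\mathbf h)\|=o(rH).$$

The three terms sum to zero, and $\langle G,2S_2+S_2^2\rangle=\|S_2\|^2$. Hence $r\|S_2\|^2=o(H)$. The same holds on the other bonds, so $\Lambda=o(H)$. This contradicts (5.6) when $\theta$ is small. ∎

We need one more fact before the main theorem.

**Lemma 5.3.** *The set of gauge transforms of $\mathbf x^\natural$ of size $r$ is closed.*

*Proof.* Let a sequence of gauge transforms converge to $(\mathcal A',\mathcal B',\mathcal C')$. Scale the gauge matrices so that $\sum_b\|T_b\|^2=1$, and pass to a convergent subsequence. In the limit, $\mathcal A^\natural T_2=T_1\mathcal A'$, where $\mathcal A^\natural$ is the first factor of $\mathbf x^\natural$.

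Suppose that $T_2\ne0$ and $T_1$ is singular. Take a unit vector $\mathbf u$ with $\mathbf u^\top T_1=0$ and a unit vector $\mathbf v$ in the range of $T_2$. Then $\mathcal A[\mathbf u\mathbf v^\top]=\Pi_1\mathcal A^\natural[\mathbf u\mathbf v^\top]=0$, contrary to (a). Thus $T_{b+1}\ne0$ implies that $T_b$ is invertible. Going around the cycle, all three limits are invertible. ∎

**Theorem 5.4.** *For every $\eta\in(0,1)$ there is $c>0$, depending only on $\eta$, with the following property. If $r\le c\,r_*$, then with probability at least $1-\eta$, simultaneously for all $R\ge r$ and all details with $\|\boldsymbol\xi\|\le c\sqrt r$, every solution $\mathbf x$ of (3.2) is a copy of $\mathbf x^\natural$. In particular, $\Phi(\mathbf x)=\mathcal Z^\natural$, and the unfolding of each factor of $\mathbf x$ along either of its bonds has rank exactly $r$.*

*Proof.* Take $\theta=\sqrt c$, with $c$ small enough for the preceding lemmas and the estimates below. Define
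$$\Psi(\mathbf z)=\frac1rJ^*\Phi(\mathbf z),\qquad\ell(\mathbf z)=\|\mathbf z\|^2-\frac2r\langle\mathcal Z_0,\Phi(\mathbf z)\rangle.$$
By (3.3), $\Psi$ is constant on the feasible set, and $\mathbf x$ minimizes $\ell$ on that set.

*Step 1: derivative bounds.* The second derivative $D^2\Phi(\mathbf z)[\mathbf p,\mathbf q]$ is a sum of six triple products, each with one factor from each of $\mathbf z,\mathbf p,\mathbf q$. Split $\mathbf z=\mathbf a+(\mathbf z-\mathbf a)$. For the first part use (2.2) and (4.1). For the second use (2.1) and the last bound of Lemma 4.2. On the ball $\|\mathbf z-\mathbf a\|\le\sqrt r$, this gives
$$\|D^2\Psi(\mathbf z)\|=O(r^{-1/2}).\tag{5.9}$$
On the same ball, (2.1) gives $\|D^2\ell\|=O(1)$. With (d), we obtain
$$\|\nabla\ell(\mathbf z)\|=O(\theta\sqrt r+\|\mathbf z-\mathbf a\|).\tag{5.10}$$

*Step 2: removing the excess.* Write $\mathbf x=\mathbf x^\circ+\mathbf e$, where $\mathbf x^\circ$ consists of the leading $r\times r$ blocks of the slices. By Lemma 5.2, both $\|\mathbf x^\circ-\mathbf a\|$ and $\|\mathbf e\|$ are $o(\sqrt r)$. A triple product with two factors from $\mathbf x^\circ$ and one from $\mathbf e$ vanishes. Hence (5.9) gives
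$$\|\Psi(\mathbf x)-\Psi(\mathbf x^\circ)\|=O(r^{-1/2})\|\mathbf e\|^2.\tag{5.11}$$
Also, by (2.1) and (4.5),
$$\ell(\mathbf x)-\ell(\mathbf x^\circ)=\|\mathbf e\|^2-\frac2r\sum_b\langle L_b(\mathbf e),L_b'(\mathbf e)\rangle+o(\|\mathbf e\|^2).$$
The matrices $L_b(\mathbf e)$ and $L_b'(\mathbf e)$ consist of the last $R-r$ columns of $L_b(\mathbf h)$ and $L_b'(\mathbf h)$. Since $S_b$ is supported on the leading block, $L_b'(\mathbf e)=-L_b(\mathbf e)$. Therefore
$$\ell(\mathbf x)-\ell(\mathbf x^\circ)\ge(1-o(1))\|\mathbf e\|^2.\tag{5.12}$$

*Step 3: restoring feasibility.* By Lemma 5.3, there is a gauge transform $\mathbf y=(\mathcal A',\mathcal B',\mathcal C')$ of $\mathbf x^\natural$ nearest to $\mathbf x^\circ$. Put $\mathbf g=\mathbf x^\circ-\mathbf y=(\mathcal U,\mathcal V,\mathcal W)$. Then $\|\mathbf g\|\le\|\mathbf x^\circ-\mathbf x^\natural\|=o(\sqrt r)$, so $\|\mathbf y-\mathbf a\|=o(\sqrt r)$.

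Differentiating the distance along bond 2 gives $\sum_iA_i'^\top U_i=\sum_jV_jB_j'^\top$, and likewise on the other bonds. Hence
$$\|L_b(\mathbf g)-L_b'(\mathbf g)^\top\|=o(\sqrt r)\|\mathbf g\|.$$
By (4.7), $\|J\mathbf g\|^2\ge(1-o(1))r\|\mathbf g\|^2$. By (5.9),
$$\Psi(\mathbf x^\circ)-\Psi(\mathbf y)=r^{-1}J^*J\mathbf g+o(\|\mathbf g\|).$$
Since $\mathbf y$ is feasible, $\Psi(\mathbf y)=\Psi(\mathbf x)$. It follows from (5.11) that
$$\|\mathbf g\|\le2\|\Psi(\mathbf x^\circ)-\Psi(\mathbf x)\|=O(r^{-1/2})\|\mathbf e\|^2.$$

Finally, (5.10) and (5.12) give
$$0\ge\ell(\mathbf x)-\ell(\mathbf y)\ge(1-o(1))\|\mathbf e\|^2-o(\sqrt r)\|\mathbf g\|\ge(1-o(1))\|\mathbf e\|^2.$$
Thus $\mathbf e=0$, $\mathbf g=0$ and $\mathbf x=\mathbf y$. The assertion on ranks follows because $\sum_iA_i^\top A_i$ and its symmetric versions are invertible by (4.2). ∎

The number $r$ found in this way is almost surely the triple rank. Indeed, put $d=d_1+d_2+d_3$, so that $d>3r$. By (4.7), the polynomial map $\mathbf a\mapsto\mathcal Z_0$ has generic Jacobian rank at least $(d-3)r^2$. This exceeds the number $d(r-1)^2$ of parameters of a triple of size $r-1$. Hence $\mathcal Z_0=\Pi\mathcal Z^\natural$, and so also $\mathcal Z^\natural$, has triple rank $r$ almost surely.

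The theorem transfers to the original model in the usual way.

**Corollary 5.5.** *Assume the conclusion of Theorem 5.4 and fix any $R\ge r$. Add noise of total norm $\varepsilon$ to $(\mathcal Y_h,\mathcal Y_m)$, and let $\mathbf x_\mu$ be a global minimizer of (3.1). If $\mu\to0$ and $\varepsilon^2/\mu\to0$, then $\Phi(\mathbf x_\mu)\to\mathcal Z^\natural$, and the distance from $\mathbf x_\mu$ to the copies of $\mathbf x^\natural$ tends to zero.*

*Proof.* If $\bar{\mathbf x}$ solves the noiseless problem (3.2), then $f(\mathbf x_\mu)\le\varepsilon^2+\mu\|\bar{\mathbf x}\|^2$. So the residuals tend to zero and $\limsup\|\mathbf x_\mu\|\le\|\bar{\mathbf x}\|$. Every accumulation point therefore solves (3.2). ∎

## 6. Failure above the threshold

In this section we show that the rank condition of Theorem 5.4 is optimal up to its constant.

**Theorem 6.1.** *For every $\eta\in(0,1)$ there is $K$, depending only on $\eta$, with the following property. If $r\ge Kr_*$, then with probability at least $1-\eta$, for all $R\ge r^2+3r$ and all details with $\|\boldsymbol\xi\|\le\sqrt r$, every copy $\mathbf y$ of $\mathbf x^\natural$ has $\|\mathbf y\|^2$ at least twice the optimal value of (3.2).*

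*Proof.* We first construct a cheap decomposition. By Markov's inequality, $\|\mathbf a\|=O(r)$ and $\|\mathcal Z_0\|=O(r^{3/2})$ with probability at least $1-\eta/2$.

The mode-$s$ rank $\rho_s$ of $\mathcal Z_0$ is at most $\min\{d_s,r^2\}$. Write $\mathcal Z_0(:,:,k)=XM_kY^\top$, where $X$ and $Y$ have $\rho_1$ and $\rho_2$ orthonormal columns. The slices
$$U_i=X(i,:)^\top,\qquad V_j=Y(j,:),\qquad W_k=M_k^\top$$
represent $\mathcal Z_0$. One bond has dimension one, so this is a tensor train. Its norm product is $\sqrt{\rho_1\rho_2}\,\|\mathcal Z_0\|$.

For the best pair of modes, $\sqrt{\rho_s\rho_t}\le r^{3/2}/\theta_0$. After equalizing the three norms, we obtain a decomposition of $\mathcal Z_0$ of size at most $r^2$ and penalty $O(r^2\theta_0^{-2/3})$.

By telescoping, $\mathcal Z^\natural-\mathcal Z_0$ is a sum of three triple products of size $r$, each with norm product $O(r^{5/2})$. Placing decompositions in diagonal blocks adds both their tensors and their penalties. Since $\theta_0\ge\sqrt K$ and $r\ge K$, the optimal value is
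$$O(r^2\theta_0^{-2/3}+r^{5/3})=O(K^{-1/3}r^2).\tag{6.1}$$

Next we bound the norm of a copy from below. Projecting the fibers by $\Pi_s$ commutes with gauge transformations and does not increase the norm. It therefore suffices to consider gauge transforms of $\mathbf a$, written in orthonormal bases of the row spaces. Put $\alpha_1=\sum_i|\det A_i|^{2/r}$, and define $\alpha_2,\alpha_3$ similarly. The inequality $\|M\|^2\ge r|\det M|^{2/r}$ gives
$$\|T_1^{-1}\mathcal AT_2\|^2\ge r\alpha_1|\det T_2/\det T_1|^{2/r}.$$
The determinants cancel around the cycle, so $\|\mathbf y\|^2\ge3r(\alpha_1\alpha_2\alpha_3)^{1/3}$.

The squared determinant of a standard Gaussian $r\times r$ matrix is distributed as a product of independent variables $\chi_1^2,\dots,\chi_r^2$. Also $\mathbb E(\chi_j^2)^{-1/4}=O(j^{-1/4})$. For $r\ge4$, Jensen's inequality gives
$$\mathbb E\,\alpha_s^{-1}\le\prod_{j=1}^r\mathbb E(\chi_j^2)^{-1/r}\le\prod_{j=1}^r\big(\mathbb E(\chi_j^2)^{-1/4}\big)^{4/r}=O\big((r!)^{-1/r}\big)=O(1/r).$$
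With probability at least $1-\eta/2$, every copy therefore satisfies $\|\mathbf y\|^2\ge c'r^2$, where $c'>0$ depends only on $\eta$. Comparison with (6.1) proves the theorem for large $K$. ∎

Theorem 6.1 concerns the factors and does not assert that the image is wrong. For instance, when $\boldsymbol\xi=0$, problem (3.2) returns the correct image at every rank. In that case the better of the ring and the train is always optimal up to a constant.

**Proposition 6.2.** *Let $\boldsymbol\xi=0$ and $R\ge r^2$, with no restriction on $r$. With probability at least $1-\eta$, the optimal value of (3.2) equals $r^2(1+\theta_0)^{-2/3}$ up to factors depending only on $\eta$.*

*Proof.* The triple $\mathbf a$ and the train above give the upper bound.

For the lower bound, (2.1) shows that the norm product of a feasible triple is at least $\|\mathcal Z_0\|^2/\|\mathcal Z_0\|_\sigma$. The proofs of Lemma 4.1(a) and of the bound on $\|\mathcal Z_0\|_\sigma$ in Lemma 4.2 do not use $\theta\le1$. Hence $\|\mathcal Z_0\|_\sigma=O(1+\theta_0)$ with probability at least $1-\eta/2$.

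A positive semidefinite Gaussian quadratic form $q$ of mean one satisfies $\mathbb Ee^{-\lambda q}\le(1+2\lambda)^{-1/2}$. Thus $\mathbb P(q\le t)\le\sqrt{et}$. Apply this successively in $\mathcal A$, $\mathcal B$ and $\mathcal C$ to $\|\mathcal Z_0\|^2$ and its conditional means. We get $\|\mathcal Z_0\|^2\ge t^3r^3$ with probability at least $1-3\sqrt{et}$. Choose $t$ small and use the arithmetic-geometric mean inequality. ∎

## 7. Conclusion

The Tikhonov term in the triple decomposition model does more than ensure that minimizers exist. For random images of triple rank below a constant multiple of $r_*$, it recovers the rank, the factors and the SRI from any overestimate of the rank. Above a larger multiple of $r_*$, it prefers a tensor train to the true factors. Since $r_*\le m_3$, the number of multispectral bands limits this selection however large the spatial dimensions are.

Our constants are not optimized, and the results concern global minimizers. It remains open whether the L-BFGS iteration of [3] reaches them. Our bound on the arbitrary detail allows it a fraction of order $1/r$ of the energy of the factors. It is also open whether random details may carry a constant fraction.

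## Appendix A. Proof of Lemma 4.1

We work in orthonormal bases of the row spaces. Then the entries of the $s$th factor are independent $N(0,1/d_s)$ variables. For a bounded set $T$, let $\gamma(T)=\mathbb E\sup_{\mathbf t\in T}|\langle\mathbf g,\mathbf t\rangle|$, with $\mathbf g$ standard Gaussian. Linear contractions do not increase $\gamma$. We use the following standard facts [16], in which the constants are absolute.

1. *Matrix deviation.* If $X$ has $d$ rows and independent $N(0,1/d)$ entries, then $\mathbb E\sup_{\mathbf t\in T}\big|\|X\mathbf t\|-\|\mathbf t\|\big|=O(\gamma(T)/\sqrt d)$.
2. *Hanson–Wright inequality.* With probability at least $1-2e^{-t}$, $|\mathbf g^\top M\mathbf g-\operatorname{tr}M|=O(\|M\|\sqrt t+\|M\|_\sigma t)$.
3. *Gaussian isoperimetry.* The $t$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-t^2/2}$.
4. *Gaussian matrices.* A standard Gaussian $p\times q$ matrix has expected spectral norm at most $\sqrt p+\sqrt q$.
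5. *Nets.* The unit ball or sphere of an $n$-dimensional normed space has an $\epsilon$-net with at most $(1+2/\epsilon)^n$ points.

There is a bounded number of assertions to prove. It suffices to show that each fails with arbitrarily small probability when its constant is large.

*Proof of (a).* The nuclear norm ball has $\gamma\le2\sqrt r$. Fact 1 and Markov's inequality give the first assertion.

Let $\Gamma,\Gamma'$ be independent standard Gaussian $r\times r$ matrices. Then
$$\gamma(\mathscr K)\le2\sqrt r+\mathbb E_\Gamma\sup_{\|\mathbf w\|\le1}\|\mathcal B[(\mathcal C(\mathbf w)\Gamma)^\top]\|.$$
The set of matrices $\mathcal C(\mathbf w)\Gamma$ with $\|\mathbf w\|\le1$ has expected radius at most $2\sqrt r\kappa_3$. The expectation of its $\gamma$ is $\mathbb E\|\mathcal C[\Gamma'\Gamma^\top]\|\le r^{3/2}$. Applying Fact 1 to $\mathcal B$ gives
$$\mathbb E\gamma(\mathscr K)=O(\sqrt r(\kappa_2+\kappa_3))=O(\theta\sqrt{d_1}).\tag{A.1}$$
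Since $\mathcal A$ is independent of $\mathscr K$, Fact 1 and Markov's inequality give the second assertion.

*Proof of (b).* For $r\times r$ matrices $X,Y$ of norm one, $\sum_k\langle C_k,X^\top C_kY\rangle$ is a Gaussian quadratic form with mean $\operatorname{tr}X\operatorname{tr}Y$. Its matrix has Frobenius norm $d_3^{-1/2}$ and spectral norm at most $1/d_3$. Apply Fact 2 on $1/4$-nets for $X$ and $Y$, with $t$ a large multiple of $r^2$. This gives
$$\|N_C\|_\sigma=O(\sqrt r\delta_3+r\delta_3^2).$$
The claim follows from $\kappa_1\delta_3\le2\theta$, $\kappa_2\delta_3\le2\theta$ and $\kappa_2\le2\sqrt r$.

*Proof of (c).* We have $\|[\![\mathcal U,\mathcal B,\mathcal C]\!]\|^2=\sum_iq(U_i)$, where
$$q(M)=\sum_j\|\mathcal C[(MB_j)^\top]\|^2.$$
Condition on a factor $\mathcal C$ satisfying the first assertion of (a), and fix $M$ with $\|M\|=1$. Then $q(M)$ is a positive semidefinite Gaussian quadratic form in $\mathcal B$. Its mean is $\sum_k\|C_kM\|^2=(1+O(\theta))r$, by (4.2).

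Since $\|MB_j\|_*\le\|B_j\|$, the matrix of this form has spectral norm at most $\|\mathcal C\|_\sigma^2/d_2=O(1/d_2)$. Its Frobenius norm is therefore $O(\delta_2)$. Fact 2, with $t$ a large multiple of $r^2$, bounds the deviation by $O(r\delta_2+r\delta_2^2)=O(\theta r)$ on a $1/4$-net of the unit sphere. The function $q(M)-r\|M\|^2$ is a quadratic form in $M$, so the bound extends to the whole sphere.

*Proof of (d).* Let $\Omega$ be the symmetric operator on $\mathbb R^{r\times r}$ associated with $q$. The first factor of $J^*\mathcal Z_0-r\mathbf a$ has slices $(\Omega-rI)A_i$. Its expected squared norm over $\mathcal A$ is $\|\Omega-rI\|^2$. The entries of $\Omega-rI$ are a rearrangement of those of
$$\sum_{j,k}(B_jC_k)\otimes(B_jC_k)-r\boldsymbol\iota\boldsymbol\iota^\top=\boldsymbol\iota\boldsymbol\iota^\top N_C+N_B\boldsymbol\iota\boldsymbol\iota^\top+N_BN_C.$$
Gaussian fourth moments give
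$$\mathbb EN_C^\top N_C=\mathbb EN_CN_C^\top=(r^2I+rF)/d_3\preceq(2r^2/d_3)I,$$
where $F$ exchanges the two Kronecker factors. The same holds for $N_B$ with $d_2$. By independence,
$$\mathbb E\|\Omega-rI\|^2=O\Big(\frac{r^4}{d_2}+\frac{r^4}{d_3}+\frac{r^6}{d_2d_3}\Big)=O(\theta^2r^3).$$
Markov's inequality completes the proof.

*Proof of (e).* By (A.1), we may condition on $\mathcal B,\mathcal C$ with $\gamma(\mathscr K)=O(\theta\sqrt{d_1})$. Put $k=\min\{r,\lfloor d_1/r\rfloor\}$ and
$$\mathscr S=\{M:\ \|M\|\le1,\ \text{and either }\theta\|M\|_{\mathscr K}\le1\text{ or }\operatorname{rank}M\le k\}.$$
Then $\gamma(\mathscr S)\le\gamma(\mathscr K)/\theta+2\sqrt{kr}=O(\sqrt{d_1})$. Define the norm $p(\mathcal U)=\sup_{M\in\mathscr S}\|\mathcal U[M]\|$.

Fix $G$ with $\|G\|_\sigma\le1$. Since $(\mathcal AG)[M]=\mathcal A[MG^\top]$, Fact 1 gives $\mathbb Ep(\mathcal AG)=O(1)$. So $p(\mathcal AG)=O(1)$ with probability at least $1/2$. By Fact 3, with probability at least $1-e^{-t^2r^2/2}$ we can write
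$$\mathcal AG=\mathcal A'+\mathcal E,\qquad p(\mathcal A')=O(1),\qquad\|\mathcal E\|\le tr/\sqrt{d_1}.\tag{A.2}$$
For a large constant $t$, this holds simultaneously on a $1/2$-net of the spectral norm ball with at most $5^{r^2}$ points. Every $G$ in the ball equals $\sum_{j\ge0}2^{-j}G_j$ with $G_j$ in the net. Thus (A.2) holds for all such $G$, with doubled constants.

Let $E$ be the orthogonal projector onto $k$ leading eigenvectors of the sum of $M^\top M$ over the slices $M$ of $\mathcal E$. Set $\mathcal D=\mathcal E(I-E)$. Then $\|\mathcal D\|\le\|\mathcal E\|=O(\theta\sqrt r)$. If $k=r$, then $\mathcal D=0$. Otherwise $k+1>d_1/r$, and $d_1\ge d_2$ gives
$$\|\mathcal D\|_\sigma^2\le\Big\|\sum_iD_i^\top D_i\Big\|_\sigma\le\frac{\|\mathcal E\|^2}{k+1}=O\Big(\frac{r^3}{d_1^2}\Big)=O(\theta^2).$$

Finally, let $\|M\|+\theta\|M\|_{\mathscr K}\le1$. Then
$$(\mathcal AG-\mathcal D)[M]=\mathcal A'[M]-\mathcal A'[ME]+\mathcal A[MEG^\top].$$
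Both $M$ and $ME$ belong to $\mathscr S$, so the first two terms have norm $O(1)$. By (a), the last has norm at most $1+O(\delta_1\sqrt k)=O(1)$. ∎
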